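# The Bandwidth Cost of Higher-Order Tracking in Time-Invariant Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract—** The integral feedback algorithm of Wang, Mou and Anderson solves convex problems in $\mathbb R^n$ with local linear constraints, shares one vector per agent, and needs no tuning. We ask how much must be shared to raise its tracking order from one to $k$, so that the error is bounded by the $k$th derivative of the data. We consider quadratic problems with $n\ge3$, and smooth time-invariant algorithms that start at rest and depend semialgebraically on each agent's own matrices. Suppose no bound is known on the strong convexity of the total cost or on the conditioning of the constraints. Then, on any graph with a bridge, some agent must share $kn-O(k^2\log n)$ numbers. For coordinate-free algorithms, every agent of every connected graph must share $kn$. A cascade with unit gains attains $kn$. The coordinate-free optimum falls to $\lceil k/2\rceil n$ when one of the two bounds is known, and to $n$ when both are.

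**Index Terms—** Distributed Optimization; Integral Feedback; Communication Lower Bounds.

## I. Introduction

Agents in a network often have to agree on a decision that minimizes the sum of their private costs and respects their private constraints. Integral action lets them do so exactly with constant gains [2], [3]. Wang, Mou and Anderson [1] gave a particularly economical algorithm of this kind. It handles local linear constraints, needs only the total cost to be strongly convex, and converges exponentially with unit gains. Each agent shares a state of dimension $n$, where saddle point dynamics share $2n$.

When the data move, accuracy is governed by the *type* of the loop. A loop of type $k$ follows polynomials of degree below $k$ without steady-state error. Two ways of raising the type are known. The first inserts an internal model [4], [5]. Its distributed version [6] shares $2n$ numbers and computes its gains from spectral bounds. The second connects several loops in series, as in dynamic average consensus [7] and serial consensus [8], and sends more messages. For the standard high-order consensus protocol, fixed gains and three or more integrators cause instability on poorly connected graphs [9]. That result concerns one protocol. We know of no lower bound on the shared dimension that a given type requires.

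In this paper we prove such a bound for the problem of [1]. For quadratic costs, $n\geq3$, and the smooth time-invariant algorithms of Assumption 1, the contributions are as follows.

**(i)** Without tuning, order $k$ forces at least $2kn-O(k^2\log n)$ numbers across every cut of the network, counting both directions. Agents may know the graph and may use controllers of any fixed dimension.

**(ii)** For coordinate-free algorithms, the least shared dimension is exactly $kn$, $\lceil k/2\rceil n$ or $n$, according to whether none, one or both of two global constants are known. In particular, the algorithm of [1] has the highest order available to an untuned algorithm of this class at its bandwidth.

**(iii)** The matching untuned cascade also applies to smooth non-quadratic convex costs with a uniformly strongly convex sum. With $k$ stages, it follows data moving at speed $\epsilon$ with error $O(\epsilon^k)$.

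**Table I. Comparison with existing algorithms**

| Algorithm | State to share | Local constraints | Bounds used for the gains | Order |
|---|---|---|---|---|
| Integral feedback [1] | $n$ | Linear | None | $1$ |
| Internal model [6], discrete time | $2n$ | None | Local curvatures, graph | $k$ |
| Update (6), $N=1$ | $kn$ | Linear | None | $k$ |
| Update (6), $N=2$ | $\lceil k/2\rceil n$ | Linear | $\omega$ or $\beta$; $\ell$, graph | $k$ |
| Update (6), $N=k$ | $n$ | Linear | $\omega$ and $\beta$; $\ell$, graph | $k$ |

Section II defines the problem and the constants in Table I. Section III states the results, and Section IV proves them. Section V works out an example, and Section VI concludes.

*Notation:* We write $\otimes$ for the Kronecker product, $\mathrm{col}\{\cdot\}$ for a vertical stack, $\mathbf 1$ for the all-ones vector, and $A^\dagger$ for the pseudoinverse. A *form* is a homogeneous polynomial. A function *vanishes to order $\nu$* at a point if all its partial derivatives of order below $\nu$ vanish there.

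## II. Problem Formulation

Let $m\ge2$ agents communicate over a connected undirected graph $\mathbb G$, with neighbor sets $\mathcal N_i$ and Laplacian $L$. Let $\lambda_2$ be the smallest positive eigenvalue of $L$. The agents must follow the solution $x^*(t)\in\mathbb R^n$ of
$$
\text{minimize }\sum_{i=1}^m f_i(x_i,t)\quad\text{subject to}\quad A_ix_i=b_i(t),\quad x_1=\dots=x_m. \tag{1}
$$
The constraints are assumed consistent at all times. Let $P_i$ be the orthogonal projector onto $\ker A_i$, and let $p_i=A_i^\dagger b_i$. Put
$$
\bar P=\mathrm{diag}\{P_i\},\qquad \bar L=L\otimes I_n,\qquad K=\bar P\bar L\bar P .
$$
As in [1], $\beta_0$ denotes the smallest positive eigenvalue of $K$ (infinity if $K=0$). It can be small when constraints of different agents are nearly parallel.

A *quadratic problem* has $f_i=\frac12x^\top H_ix+c_i(t)^\top x$, up to an additive term independent of $x$. Its *data* are $d_i=\mathrm{col}\{c_i,p_i\}$. Fix $\ell>0$. For $0\le\omega<\ell$ and $0\le\beta<\lambda_2$, let $\mathcal Q(\omega,\beta)$ be the class of quadratic problems with
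$$
0\preceq H_i\preceq\ell I,\qquad \sum_iH_i\succ\omega I,\qquad \beta_0>\beta. \tag{2}
$$
Thus $\mathcal Q(0,0)$ is the quadratic case of the setting of [1], in which neither global constant is known.

An *algorithm* gives agent $i$ a state $\zeta_i$ and a message $w_i\in\mathbb R^{q_i}$, with
$$
\dot\zeta_i=\phi_i(\zeta_i,d_i,w_{\mathcal N_i}),\qquad (w_i,x_i)=\psi_i(\zeta_i,d_i,w_{\mathcal N_i}),\qquad \zeta_i(0)=0. \tag{3}
$$
It has *order $k\geq1$* on a class if, for each choice of matrices in the class, there is a constant $C$ such that
$$
\|x_i(t)-x^*(t)\|\le C\sup_{t'\le t}\|d^{(k)}(t')\| \tag{4}
$$
for all $i$, all $t\ge0$, and all consistent $C^k$ data that vanish for $t\le0$. No uniformity of $C$ over the class is required.

An algorithm is *coordinate-free* if each $w_i$ is a list of vectors in $\mathbb R^n$ and the following holds for every orthogonal $Q$. When $(H_i,P_i)$ is replaced by $(QH_iQ^\top,QP_iQ^\top)$ and all input vectors of agent $i$ are multiplied by $Q$, its output vectors are multiplied by $Q$.

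**Remark 1.** Updates built from gradients, projections, proximal maps and scalar gains are coordinate-free. This includes the algorithms of [1]–[3].

## III. The Algorithm and Main Result

### A. Preliminary Results

Write $x_i=p_i+\xi_i$ with $\xi_i\in\ker A_i$, so that the local constraint always holds. Let $z_i=\mathrm{col}\{\xi_i,y_i\}$ and
$$
\Phi_i(z,t)=\begin{bmatrix}P_i\big(\nabla f_i(x_i,t)+\sum_{j\in\mathcal N_i}(x_i-x_j)\big)+y_i\\[2pt]-P_i\sum_{j\in\mathcal N_i}(x_i-x_j)\end{bmatrix}. \tag{5}
$$
For constant data, $\dot z_i=-\Phi_i(z,t)$ with $y_i(0)=0$ is the algorithm of [1]. Here $y_i$ is the projected integral of the disagreement.

### B. The proposed update and main result

We combine the two known ways of raising the type. Take $r$ stages in series, each with $N$ integrations:
$$
\dot z_i^{\,j}=\dot z_i^{\,j-1}-\Big(1+\eta\int_0^t\Big)^{N-1}\Phi_i(z^j,\cdot),\qquad j=1,\dots,r. \tag{6}
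$$
Here $\eta>0$, $z^0\equiv0$ and $z^j(0)=0$. Agent $i$ shares $x_i^1,\dots,x_i^r$, so $q_i=rn$, and it outputs $x_i^r$. The term $\dot z_i^{\,j-1}$ is the right-hand side of the agent's previous stage, so no signal is differentiated. For $N=1$ there is no parameter to choose.

The lower bound applies to the following class, which contains (6).

**Assumption 1.** The maps in (3) may depend on $i,\mathbb G,n,\ell,\omega,\beta$ and $(H_i,P_i)$, but not on time or on the matrices of other agents. They are $C^1$ and vanish at the origin. The dimensions of $\zeta_i$ and $w_i$ do not depend on $(H_i,P_i)$. The Jacobians at the origin are semialgebraic, possibly discontinuous, functions of $(H_i,P_i)$. To exclude algebraic loops, the $j$th entry of $w_i$ depends directly only on the first $j-1$ entries of each received message.

Define
$$
\Gamma(h,\nu)=\prod_{j=0}^{\nu-1}\binom{2h+j}{h}\Big/\binom{h+j}{h},
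$$
the number of plane partitions in an $h\times h\times\nu$ box.

**Theorem 1.** *Let $n\ge3$. Suppose an algorithm satisfying Assumption 1 has order $k$ on $\mathcal Q(\omega,\beta)$, where $\omega\beta=0$. Put $\nu=2k$ if $\omega=\beta=0$, and $\nu=k$ otherwise.*

*(a) Split the agents into two nonempty groups. Let $q'$ and $q''$ be the total dimensions of the messages that cross in the two directions, each sender counted once. Then, with $h=\lfloor (n-1)/2\rfloor$,*
$$
\binom{q'+q''}{q'}\ge\Gamma(h,\nu),\qquad\text{and hence}\qquad \frac{q'+q''}{2}\ge\frac\nu2(n-2)-\frac{\nu(\nu+1)}4\log_2n. \tag{7}
$$
*In particular, if $\mathbb G$ has a bridge, the last expression is a lower bound on $q_i$ for one of its two end agents.*

*(b) If the algorithm is coordinate-free, then $q_i\ge\lceil\nu/2\rceil n$ for every agent $i$.*

**Theorem 2.** *Update (6) has every order $k\le rN$ on $\mathcal Q(\omega,\beta)$ in each of the following cases:*

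*(a) $N=1$;*

*(b) $N=2$, $\omega+\beta>0$ and $\eta\le\eta_0$;*

*(c) $N$ is arbitrary, $\omega\beta>0$ and $\eta\le\eta_0$.*

*Here $\eta_0>0$ depends only on $\mathbb G,\ell,\omega,\beta$ and $N$.*

Since (6) is coordinate-free, the two theorems give an exact answer.

**Corollary 1.** *Let $n\ge3$. Among coordinate-free algorithms that satisfy Assumption 1 and have order $k$ on $\mathcal Q(\omega,\beta)$, the least value of $\max_iq_i$ is $kn$ if $\omega=\beta=0$. It is $\lceil k/2\rceil n$ if exactly one of $\omega,\beta$ is positive, and $n$ if both are.*

**Remark 2.** Assumption 1 keeps the network silent while the data are zero. It excludes a preliminary exchange of matrices, clocked multiplexing, time-varying compression such as [10], and sliding modes. Smooth adaptive gains are allowed. For them, Theorem 1 concerns the estimate (4), which holds at all times, and says nothing about purely asymptotic tracking.

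The untuned cascade is not limited to quadratics.

**Assumption 2.** One has $f_i(x,t)=\hat f_i(x,\epsilon t)$ and $b_i(t)=\hat b_i(\epsilon t)$, with $\hat f_i$ and $\hat b_i$ smooth. Each $\hat f_i$ is convex in $x$, and $\sum_i\nabla_x^2\hat f_i\succeq\omega I$ for some $\omega>0$. Every partial derivative of positive order of $\nabla_x\hat f_i$ and of $\hat b_i$ is bounded.

**Theorem 3.** *Under Assumption 2, there is a constant $C$ such that update (6) with $N=1$ satisfies*
$$
\limsup_{t\to\infty}\|x_i^r(t)-x^*(t)\|\le C\epsilon^r
$$
*for all $i$ and all $0<\epsilon\le1$.*

## IV. Analysis

The proof of Theorem 1 uses problems that are nearly singular in a way no single agent can detect. Stability then forces a coefficient of the characteristic polynomial to vanish to high order on the singular problems. We show that a narrow channel cannot produce such a coefficient.

### A. Test problems

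Choose two agents and call them 1 and 2. All others have zero cost and no constraint. For $h\geq1$ with $2h+1\le n$, write $x=\mathrm{col}\{u,v,v'\}$ with $u\in\mathbb R^{h+1}$ and $v\in\mathbb R^h$. Let $e$ be the last unit vector of $\mathbb R^{h+1}$. For $X,Y\in\mathbb R^{h\times(h+1)}$, set $A(X)=[X\ \ I_h\ \ 0]$ and
$$
\mathcal X_1=\{x:A(X)x=b(t)\},\qquad \mathcal X_2=\{x:A(Y)x=0\},
$$
$$
f_1=\tfrac12\mathrm{dist}(x,\mathcal X_1)^2,\qquad f_2=\tfrac12\mathrm{dist}(x,\mathcal X_2)^2+\tfrac12(e^\top u)^2+\tfrac12\|v'\|^2-c(t)^\top u .
$$
We use one family for each case of the theorem.

- **(T1)** If $\omega=\beta=0$, agents 1 and 2 have these costs and the constraints $\mathcal X_1,\mathcal X_2$.
- **(T2)** If $\omega=0<\beta$, drop both constraints and set $c=0$. Then $\beta_0=\lambda_2$.
- **(T3)** If $\beta=0<\omega$, keep the constraints and replace $f_2$ by $\|x\|^2$.

Finally multiply all costs by $\ell/2$, which does not change the solution.

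Let $Z=X-Y$. Whenever $\mathrm{col}\{Z,e^\top\}$ is nonsingular, the problem belongs to $\mathcal Q(\omega,\beta)$, every $b$ is consistent, and
$$
Zu^*=b. \tag{8}
$$
Let $u^\circ$ solve $Zu^\circ=0$ and $e^\top u^\circ=1$. In (T1) the feasible set is a line whose direction has $u$-part $u^\circ$. Optimality along this line gives
$$
e^\top u^*=c^\top u^\circ. \tag{9}
$$

Linearize the network at the origin, with input $(b,c)$ and with the $u$-part of $x_2$ as output. This gives a realization $(\mathcal A,\mathcal B,\mathcal C,\mathcal D)$, a transfer matrix $T(s)$, and a characteristic polynomial
$$
\chi(s,X,Y)=\det(sI-\mathcal A).
$$
These are defined for all $X,Y$, including singular pairs, because agent 1 uses only $X$ and agent 2 uses only $Y$. There are no algebraic loops, so the realization is polynomial in the agents' Jacobians and in $A(X)^\dagger$.

For a nonsingular pair, let $T^*$ be the constant matrix sending $(b,c)$ to $u^*$. We claim that
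$$
T(s)-T^*\ \text{ has no pole with }\mathrm{Re}\,s>0\text{ and is }O(s^k)\text{ at }s=0. \tag{10}
$$
Apply (4) to the data $\varepsilon d$, divide by $\varepsilon$, and let $\varepsilon\to0$ at fixed $t$. Solutions depend differentiably on parameters, so the linearization also satisfies (4). Now take data whose $k$th derivative is a constant vector times $1-\exp(-t)$ for $t\geq0$. The error is bounded, so its Laplace transform gives
$$
\|T(s)-T^*\|\le C'|s|^{k+1}|s+1|/\mathrm{Re}\,s\qquad(\mathrm{Re}\,s>0).
$$
Since $T$ is rational, (10) follows.

### B. Low-frequency analysis

The first lemma is a root locus version of a classical multiplicity property of hyperbolic polynomials [11, Sec. 8.7].

**Lemma 1.** *Let $\chi$ and $\chi\delta$ be holomorphic near $(s,\tau)=(0,0)$, with $\chi(\cdot,0)\not\equiv0$. Suppose $\delta(\cdot,0)$ does not vanish at $s=0$; a pole is allowed. Let $\nu\geq1$. Suppose that, for all small real $\tau\ne0$, the function $\delta(\cdot,\tau)$ is $O(s^\nu)$ at $s=0$ and has no pole with $\mathrm{Re}\,s>0$. If $\chi=s^\rho\tilde\chi$ with $\tilde\chi$ holomorphic, then $\tilde\chi(0,\tau)=O(\tau^\nu)$.*

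**Proof of Lemma 1:** Write $\delta=\delta_1/\delta_2$ with coprime germs and $\delta_2\mid\chi$. The cancelled factor divides $\chi$, so this identity also holds on each line $\tau=\text{const}$ near the origin.

The first $\nu$ Taylor coefficients of $\delta_1$ in $s$ vanish for small real $\tau\neq0$, and hence identically. So $s^\nu\mid\delta_1$. Coprimality gives $s\nmid\delta_2$, and therefore $\delta_2\mid\tilde\chi$. Moreover, $\delta_2(s,0)=\delta_1(s,0)/\delta(s,0)$ has a zero of finite order $\nu'\ge\nu$. Let $J$ be the order of the zero of $\delta_2(0,\tau)$. It suffices to show $J\ge\nu$.

By the Weierstrass and Puiseux theorems, for $s$ in a small right half-disc, $\delta_2$ is a unit times $\prod_{j=1}^J(\tau-\tau_j(s))$. The $\tau_j$ are continuous and satisfy
$$
\tau_j(s)=a_js^{\gamma_j}(1+o(1)),\qquad a_j\ne0 .
$$
Setting $\tau=0$ shows that $\sum_j\gamma_j=\nu'$.

If $J<\nu$, some $\gamma_j$ exceeds 1. Choose $\vartheta<\pi/2$ with $2\gamma_j\vartheta>\pi$. Along each sufficiently small arc $|s|=\text{const}$, $|\arg s|\le\vartheta$, the argument of $\tau_j$ changes by more than $\pi$. So $\tau_j(s)$ is real and nonzero somewhere on the arc. At that point $\delta_2=0$, and also $\delta_1=0$ because there is no pole. These common zeros accumulate at the origin, which is impossible for coprime germs in two variables. ∎

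**Lemma 2.** *Fix $Y$. Suppose (10) holds for all nonsingular pairs, and the realization is analytic in $X$ on an open set $\mathcal U$. Suppose $\chi=s^\rho(g(X)+O(s))$ on $\mathcal U$. Then $g$ vanishes to order $\nu$ at each $X\in\mathcal U$ with $\mathrm{rank}(X-Y)<h$, where $\nu$ is as in Theorem 1.*

**Proof of Lemma 2:** By density and continuity, we may assume that $Z_0=X-Y$ has rank $h-1$ and that $e^\top$ is not in its row space. Then
$$
\mathcal L=\{u\in\ker Z_0:e^\top u=1\}
$$
is an affine line. Let $\bar c$ be a unit vector parallel to $\mathcal L$, and let $\bar b$ be a unit vector with $\bar b^\top Z_0=0$.

Take any $W$ with $\bar b^\top W\bar c\ne0$, and replace $X$ by $X+\tau W$. Then
$$
Z=(I-\bar b\bar b^\top+\tau\bar b\bar b^\top)\tilde Z,\qquad \tilde Z=Z_0+\bar b\bar b^\top W+\tau(I-\bar b\bar b^\top)W .
$$
At $\tau=0$, a null vector of $\mathrm{col}\{\tilde Z,e^\top\}$ is parallel to $\bar c$ and is annihilated by $\bar b^\top W$, so it is zero. Hence the pair is nonsingular for small $\tau\ne0$, and $u^\circ(\tau)$ extends analytically to $\tau=0$. The limit $u^\circ(0)$ is the point of $\mathcal L$ at which $\bar b^\top Wu=0$.

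Use the scalar inputs $b_0,c_0$ defined by $b=b_0\bar b$ and $c=c_0\bar c$. Use the scalar outputs $\bar b^\top Zu=\tau\bar b^\top Wu$ and $e^\top u$. Let $E(s,\tau)$ be the resulting $2\times2$ transfer matrix. Its first row vanishes at $\tau=0$.

In (T1), equations (8) and (9) show that the exact solution has transfer matrix $E^*(\tau)=\mathrm{diag}\{1,\bar c^\top u^\circ(\tau)\}$. Put $\delta=\det(E^*-E)$. By (10), for small real $\tau\ne0$ this function is $O(s^{2k})$ and has no pole with $\mathrm{Re}\,s>0$. Also,
$$
\delta(s,0)=\bar c^\top u^\circ(0)-E_{22}(s,0).
$$
The last term does not depend on $W$, and $\bar c^\top u$ is injective on $\mathcal L$. So at most one value of $u^\circ(0)$ makes $\delta(\cdot,0)$ vanish at $s=0$. We avoid it by keeping $W$ off one more hyperplane.

In (T2) and (T3), put $\delta=1-E_{11}$. Then $\delta(s,0)=1$. By (8) and (10), for small real $\tau\neq0$ this function is $O(s^k)$ and has no pole with $\mathrm{Re}\,s>0$.

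In all cases, Schur's formula writes $\chi\delta$ as the determinant of a matrix bordering $sI-\mathcal A$, so $\chi\delta$ is holomorphic. Lemma 1 gives $g(X+\tau W)=O(\tau^\nu)$ for a dense set of directions $W$. Hence all Taylor terms of $g$ at $X$ of degree below $\nu$ vanish. ∎

### C. A rank bound

In this subsection $Z$ is an $h\times h$ matrix of variables. Let $\mathcal P_\nu$ be the span of the products of at most $\nu$ minors of $Z$, of any sizes, including the empty product. This space is graded. We use two standard facts.

- **(F1)** $\dim\mathcal P_\nu=\Gamma(h,\nu)$. Indeed, $\mathcal P_\nu$ is the degree-$\nu$ part of the coordinate ring of the Grassmannian $\mathrm{Gr}(h,2h)$, read in the chart $[I\ \ Z]$. It has a basis indexed by the semistandard $h\times\nu$ tableaux with entries at most $2h$ [12, Chs. 4, 8, 9].
- **(F2)** A connected solvable linear algebraic group acting on a nonempty complex projective algebraic set has a fixed point [13, Thm. 10.4].

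Andrews and Forbes [14, Thm. 5.4] showed that the partial derivatives of any nonzero element of the ideal of $h\times h$ minors span at least $\binom{2h}h=\Gamma(h,1)$ dimensions. We need an analogue for powers of the determinant. Like them, we reduce to a product of minors.

**Lemma 3.** *Let $F\ne0$ be a form divisible by $(\det Z)^\nu$. Then $D(\partial)F\ne0$ for every nonzero form $D\in\mathcal P_\nu$.*

**Proof of Lemma 3:** Work over $\mathbb C$ and fix the two degrees. The pairs $([D],[F])$ that violate the lemma form a projective algebraic set. Let $U_1$ be invertible lower triangular and $U_2$ invertible upper triangular. By the chain rule and the Cauchy–Binet formula, the set is invariant under
$$
F\mapsto F(U_1ZU_2),\qquad D\mapsto D(U_1^{-\top}ZU_2^{-\top}).
$$
If it is nonempty, (F2) gives a pair in it that these substitutions only rescale.

For this pair, $F(U_1U_2)$ is a nonzero multiple of $F(I)$. Matrices with nonzero leading principal minors are dense and have LU factorizations, so $F$ has no zero among them. These minors are irreducible. Hence $F$ is a constant times a product of leading principal minors.

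In the same way, $D$ is a constant times a product of trailing principal minors. Each has degree one in $Z_{hh}$, and $D\in\mathcal P_\nu$ has degree at most $\nu$ in $Z_{hh}$. So there are at most $\nu$ factors.

Let $\Delta=\det Z'$ be one of them, where $Z'$ is a trailing block. Restrict $F$ to $Z=\mathrm{diag}\{I,Z'\}$. Up to a constant, the result is a nonzero real form $F_0=\Delta F_1$. Then
$$
F_1(\partial)\Delta(\partial)F_0=F_0(\partial)F_0>0,
$$
so $\Delta(\partial)F\ne0$.

The substitutions also only rescale $\Delta(\partial)F$, so it is again a constant times a product of leading principal minors. The exponent of $\det Z$ in such a product equals its degree in the last row. This exponent has therefore dropped by exactly one. Repeating the step for each factor of $D$ gives $D(\partial)F\ne0$, a contradiction. ∎

**Lemma 4.** *Let $\mathcal U\subset\mathbb R^{h\times(h+1)}$ be an open ball, and let $g\not\equiv0$ be real analytic on $\mathcal U\times\mathcal U$. Suppose $g(\cdot,Y)$ vanishes to order $\nu$ at $X$ whenever $\mathrm{rank}(X-Y)<h$. Then the functions $g(\cdot,Y)$, $Y\in\mathcal U$, span a space of dimension at least $\Gamma(h,\nu)$.*

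**Proof of Lemma 4:** Choose $X_1,Y_1$ with $g(X_1,Y_1)\ne0$, and choose $u\ne0$ with $X_1u=Y_1u$. Restrict both arguments to the affine space $\{X:Xu=X_1u\}$. Parametrize this space as $X_1+X'R$, where $X'$ is $h\times h$ and the rows of $R$ are a basis of $u^\perp$. The restricted function is nonzero, and its span is no larger. The rank condition becomes $\det(X'-Y')=0$. We drop the primes.

Expand $g(Y+Z,Y)=\sum_jF_j(Y;Z)$ into forms of degree $j$ in $Z$. Let $j_0$ be the least index with $F_{j_0}\not\equiv0$. Choose $Y_0$ such that $F=F_{j_0}(Y_0;\cdot)\ne0$.

The singular matrices form a cone, so $F$ vanishes to order $\nu$ at every real singular matrix. These matrices are Zariski dense in the irreducible hypersurface $\det Z=0$. Hence $(\det Z)^\nu\mid F$.

Let $D\in\mathcal P_\nu$ be real and nonzero, with top form $D_1$ of degree $j_1$. By Lemma 3, $D_1(\partial)F\neq0$, and in particular $j_1\le j_0$. Differentiating $g(X,Y)=\sum_{j\ge j_0}F_j(Y;X-Y)$ gives
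$$
D(\partial_Y)g(X,Y_0)=(-1)^{j_1}\big(D_1(\partial)F\big)(X-Y_0)+O(\|X-Y_0\|^{j_0-j_1+1}).
$$
So the linear map $D\mapsto D(\partial_Y)g(\cdot,Y_0)$ is injective on $\mathcal P_\nu$. If the span of the $g(\cdot,Y)$ is finite-dimensional, it contains all these derivatives. Now apply (F1). ∎

### D. Proof of Theorem 1

**Part (a).** Take agents 1 and 2 in different groups. Their Jacobians are semialgebraic in $X$ and $Y$, respectively, and hence analytic on dense open sets. Choose a ball $\mathcal U$ on which both are analytic. On $\mathcal U\times\mathcal U$, write
$$
\chi=s^\rho\big(g(X,Y)+O(s)\big),\qquad g\not\equiv0 .
$$
By Lemmas 2 and 4, the functions $g(\cdot,Y)$ span at least $\Gamma(h,\nu)$ dimensions.

Regard each linearized group as a system from its incoming to its outgoing messages. Let $T',T''$ be the two transfer matrices and $\chi',\chi''$ the two characteristic polynomials. Since $T'(\infty)T''(\infty)$ is nilpotent,
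$$
\chi=\chi'(s,X)\,\chi''(s,Y)\,\det\big(I-T'(s,X)T''(s,Y)\big). \tag{11}
$$
As in the geometric theory of pole placement [15], we expand by the Cauchy–Binet formula:
$$
\det(I-T'T'')=\sum_{|\mathcal I|=|\mathcal J|}(-1)^{|\mathcal I|}\det T'_{\mathcal I\mathcal J}\,\det T''_{\mathcal J\mathcal I}.
$$
There are $\sum_j\binom{q'}j\binom{q''}j=\binom{q'+q''}{q'}$ terms. For fixed $s$, each is a function of $X$ times a function of $Y$.

So every finite matrix $[\chi(s,X_i,Y_j)]_{i,j}$ has rank at most $\binom{q'+q''}{q'}$, apart from finitely many $s$. Dividing by $s^\rho$ and letting $s\to0$ gives the same bound for $[g(X_i,Y_j)]_{i,j}$. Hence the span of the $g(\cdot,Y)$ has at most this dimension, which proves the first inequality in (7).

For the second, use
$$
\binom{q'+q''}{q'}\le2^{q'+q''},\qquad \binom{2h+j}h\ge\frac{4^h}{2h+1}\ge\frac{2^{n-2}}n,\qquad \binom{h+j}h\le n^j .
$$

**Part (b).** Let agent 1 be any agent, with $q_1=rn$, and let it form the first group alone. Take $h=1$ and $Y=0$. Put $a=A(X)^\top$ and $\Pi=aa^\top/\|a\|^2$. Then $H_1=\frac\ell2\Pi$, and $P_1$ is $I-\Pi$ or $I$.

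These matrices are conjugate to those at $X=0$ by an orthogonal matrix $Q(X)$ that is analytic near $0$. Since the algorithm is coordinate-free, we may realize the linearization of agent 1 by the one at $X=0$, with inputs and outputs rotated by $Q(X)$. The network realization is then analytic in $X$. In (11), none of $\chi',\chi'',T''$ depends on $X$.

Each $n\times n$ block of $T'$ commutes with all orthogonal matrices that commute with $\Pi$. Hence
$$
T'=T_0(s)\otimes I_n+T_1(s)\otimes\Pi,
$$
where $T_0,T_1$ have $r$ rows and do not depend on $X$. Schur's formula gives
$$
\|a\|^{2r}\det(I-T'T'')=\det\begin{bmatrix}I-(T_0\otimes I_n)T''&I_r\otimes a\\(T_1\otimes a^\top)T''&\|a\|^2I_r\end{bmatrix}.
$$
The right side is a form of degree $2r$ in $a$.

Let $g(X)$ be the lowest coefficient of $\chi$ in $s$ that is not identically zero. Then $(1+\|X\|^2)^rg(X)$ is a nonzero polynomial of degree at most $2r$. By Lemma 2, it vanishes to order $\nu$ at $X=0$. Therefore $2r\ge\nu$. ∎

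### E. Steady-state analysis of the update

Let $\mathcal V=\mathrm{image}\,\bar P$ and $\mathcal W=\mathrm{image}\,K$. Since $\bar L\succeq0$, we have $\mathcal W=\mathrm{image}\,\bar P\bar L$. So $\Phi$ maps $\mathcal V\times\mathcal W$ into itself, and every stage of (6) stays in this space.

A zero of $\Phi(\cdot,t)$ is $z^*=(\xi^*,y^*)$, where
$$
\xi_i^*=P_ix^*,\qquad y_i^*=-P_i\nabla f_i(x^*,t).
$$
Optimality makes $y^*$ orthogonal to $\mathcal V\cap\ker K=\{\mathbf 1\otimes x:x\in\bigcap_i\ker A_i\}$. Hence $y^*\in\mathcal W$.

Let $H=\mathrm{diag}\{\nabla^2f_i\}$. On $\mathcal V\times\mathcal W$, the Jacobian of $\Phi$ is
$$
M=\begin{bmatrix}S&I\\-K&0\end{bmatrix},\qquad S=\bar P(H+\bar L)\bar P. \tag{12}
$$
If $0\preceq H\preceq\ell I$, then $K\preceq S\preceq\Lambda I$ with $\Lambda=\ell+\|L\|$.

Suppose also that the blocks of $H$ sum to at least $\omega I$, with $\omega>0$. Split $\mathbf x=\mathbf 1\otimes\bar x+\mathbf x_\perp$ orthogonally. Then
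$$
\omega\|\bar x\|^2\le2\mathbf x^\top H\mathbf x+2\ell\|\mathbf x_\perp\|^2,\qquad \lambda_2\|\mathbf x_\perp\|^2\le\mathbf x^\top\bar L\mathbf x. \tag{13}
$$
Thus $S\succeq\alpha I$ on $\mathcal V$, where $\alpha>0$ depends only on $\mathbb G,\ell,\omega$.

The next lemma uses the usual quadratic eigenvalue argument for saddle point matrices [16].

**Lemma 5.** *Suppose $S\succeq\alpha I$ with $\alpha>0$, and $K\preceq S\preceq\Lambda I$, on $\mathcal V$. Every real eigenvalue of $M$ is at least $\min\{\alpha,\beta_0/\Lambda\}$. Every non-real eigenvalue has real part at least $\frac12\max\{\alpha,\beta_0/(1+\Lambda)\}$.*

**Proof of Lemma 5:** Let $(\xi,y)$ be an eigenvector with eigenvalue $\mu$. Then $\xi\ne0$, so take $\|\xi\|=1$. Put $\sigma=\xi^{\mathsf H}S\xi\geq\alpha$ and $\kappa=\xi^{\mathsf H}K\xi\in[0,\sigma]$.

If $\mu=0$, then $K\xi=0$, so $\xi\perp y$ and $\sigma=0$. This is impossible. Eliminating $y$ gives
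$$
K\xi=\mu(S-\mu I)\xi,\qquad \mu^2-\sigma\mu+\kappa=0 .
$$
Also $\beta_0\kappa\le\|K\xi\|^2$ whenever $\kappa>0$.

If $\mu$ is not real, then $2\,\mathrm{Re}\,\mu=\sigma$ and $|\mu|^2=\kappa$. Hence
$$
\beta_0\le\|(S-\mu I)\xi\|^2=\|S\xi\|^2-\sigma^2+\kappa\le(\Lambda+1)\sigma .
$$

If $\mu$ is real, it is positive. If moreover $\mu<\alpha$, then $0\prec S-\mu I\preceq\Lambda I$ and $\kappa=\mu(\sigma-\mu)>0$. So $\beta_0\kappa\le\mu^2\Lambda(\sigma-\mu)=\mu\Lambda\kappa$. ∎

### F. Proof of Theorem 2

For a quadratic problem, $\Phi=M(z-z^*)$ and $z^*$ is linear in $d$. Put $\tilde z^j=z^j-z^*$, so that $\tilde z^0=-z^*$. By (6), the transfer matrix from $\tilde z^0$ to $\tilde z^r$ is
$$
s^{rN}\big(s^NI+(s+\eta)^{N-1}M\big)^{-r}.
$$
Suppose that
$$
s^N+\mu(s+\eta)^{N-1} \tag{14}
$$
is Hurwitz for every eigenvalue $\mu$ of $M$. Then, for $k\le rN$, the transfer matrix is $s^k$ times a stable proper one, and (4) follows. It remains to check (14) in each case.

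(a) Each problem in the class has some $\alpha>0$. So $\mathrm{Re}\,\mu>0$ by Lemma 5.

(b) Lemma 5 gives an $\eta_0>0$, common to the class, such that all eigenvalues lie in the connected set $(0,\infty)\cup\{\mathrm{Re}\,\mu\ge\eta_0\}$. For real $\mu>0$, (14) is Hurwitz. A root $s=0$ requires $\mu=0$. A root $s=\mathrm i\vartheta\ne0$ requires $\mu=\vartheta^2/(\eta+\mathrm i\vartheta)$, which is non-real with real part below $\eta$. So for $\eta\le\eta_0$, no root meets the imaginary axis as $\mu$ ranges over the set.

(c) By Lemma 5 and the bound $\|M\|\le2\Lambda+1$, all eigenvalues lie in a fixed compact subset of $\{\mathrm{Re}\,\mu>0\}$. As $\eta\to0$, one root of (14) tends to $-\mu$. Substituting $s=\eta s'$ gives $\eta s'^N+\mu(s'+1)^{N-1}=0$, so the other $N-1$ roots are $-\eta(1+o(1))$. Both limits are uniform in $\mu$. ∎

### G. Proof of Theorem 3

We first show that $\Phi(z,t)=M(z-z^*)$ for a matrix $M$ of the block form (12), with $S$ bounded and uniformly positive in the direction $\mathbf x=\xi-\xi^*$. Here $H$ is the Hessian averaged over the segment from $\mathbf 1\otimes x^*$ to $\mathbf 1\otimes x^*+\mathbf x$. Let $\ell$ bound all the Hessians, and define
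$$
B(\mathbf x)=\sum_i\big[f_i(x^*+\mathbf x_i,t)-f_i(x^*,t)-\nabla f_i(x^*,t)^\top\mathbf x_i\big].
$$
Then $B$ is convex, $B(\mathbf x)\le\mathbf x^\top H\mathbf x$, and $B(\mathbf x)\le\frac\ell2\|\mathbf x\|^2$. Therefore
$$
\tfrac\omega8\|\bar x\|^2\le B(\tfrac12\mathbf 1\otimes\bar x)\le\tfrac12B(\mathbf x)+\tfrac12B(-\mathbf x_\perp)\le\tfrac12\mathbf x^\top H\mathbf x+\tfrac\ell4\|\mathbf x_\perp\|^2 .
$$
As in (13), this gives $\mathbf x^\top S\mathbf x\ge\alpha\|\mathbf x\|^2$ with a uniform $\alpha>0$. By (13), we may also assume that the Jacobian $M^*$ at $z^*$ has $S\succeq\alpha I$.

Following the cross-term constructions of [1] and [17], take
$$
V=\|\xi\|^2+y^\top K^\dagger y+2\gamma\,\xi^\top y
$$
on $\mathcal V\times\mathcal W$. Along $\dot z=-M(t)z$, whenever $\xi^\top S\xi\ge\alpha\|\xi\|^2$,
$$
\tfrac12\dot V\le-\alpha\|\xi\|^2+\gamma\big(\Lambda\|\xi\|^2+\Lambda\|\xi\|\|y\|-\|y\|^2\big).
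$$
For small $\gamma>0$, $V$ is positive definite and the right side is negative definite. Under the same condition it follows that
$$
\dot z=-M(t)z+\upsilon\quad\Longrightarrow\quad\limsup\|z\|\le C\limsup\|\upsilon\|. \tag{15}
$$
Taking $M$ and $\upsilon$ constant shows that $(M^*)^{-1}$ is uniformly bounded.

Let $\theta=\epsilon t$ and $\partial=d/d\theta$. By implicit differentiation, $z^*(\theta)$ has bounded derivatives of every positive order. So does $\Psi(\tilde z,\theta)=\Phi(z^*+\tilde z,\theta/\epsilon)$, which does not depend on $\epsilon$ and vanishes at $\tilde z=0$. The update reads
$$
\epsilon\,\partial\tilde z^j=-\Psi(\tilde z^j,\theta)+\epsilon\,\partial\tilde z^{j-1}. \tag{16}
$$

We prove by induction on $j$, and within each $j$ on $a$, that $\limsup\|\partial^a\tilde z^j\|=O(\epsilon^j)$ as $\epsilon\to0$. For $j=0$ this holds for $a\ge1$, which is all that is used. For $j\ge1$ and $a=0$, it follows from (15) and (16).

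For $a\ge1$, differentiate (16) $a$ times. The coefficient of $\partial^a\tilde z^j$ is minus the Jacobian at $z^j$. This Jacobian is eventually within $O(\epsilon)$ of $M^*$, so for small $\epsilon$ it has $S\succeq\frac\alpha2I$, and (15) applies. The forcing has three kinds of terms:

- $\epsilon\,\partial^{a+1}\tilde z^{j-1}$;
- the $a$th partial derivative of $\Psi$ in $\theta$, which is $O(\|\tilde z^j\|)$;
- bounded multilinear expressions in one or more of $\partial\tilde z^j,\dots,\partial^{a-1}\tilde z^j$.

Each has upper limit $O(\epsilon^j)$. This completes the induction and proves the theorem for $\epsilon$ below some $\epsilon_0>0$.

For $\epsilon_0\le\epsilon\le1$, equations (15) and (16) bound the upper limits of $\|\tilde z^j\|$ and $\|\epsilon\,\partial\tilde z^j\|$ by constants, one stage at a time. Enlarging $C$ covers this range. ∎

## V. Example

Take two agents and problem (T1), with $n=3$, $Y=0$ and $X=[\tan\varphi\ \ 0]$, where $0<\varphi<\pi/2$. The constraint planes meet at angle $\varphi$, and $\beta_0=1-\cos\varphi$. Two eigenvalues of $M$ solve $\mu^2-\beta_0\mu+\beta_0=0$. The corresponding poles of the algorithm of [1] are the roots of $s^2+\beta_0s+\beta_0$, which are stable for every angle.

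Adding an integrator without adding a message ($r=1$, $N=2$) changes this factor to
$$
s^4+\beta_0s^3+\beta_0(1+\eta)s^2+2\beta_0\eta s+\beta_0\eta^2 .
$$
The Routh test requires $\beta_0>2\eta/(1+\eta)$, so every fixed $\eta$ fails at small angles. Adding a message ($r=2$, $N=1$) gives $(s^2+\beta_0s+\beta_0)^2$, which is always stable.

Theorem 1(b) shows that no coordinate-free redesign within Assumption 1 can avoid the second message. Part (a) already has force in small dimensions. For $n=7$ and $k=2$,
$$
\Gamma(3,4)=4116>3432=\binom{14}{7}.
$$
So two agents sharing seven numbers each cannot reach order two on $\mathcal Q(0,0)$ under Assumption 1, whether or not their algorithm is coordinate-free.

## VI. Conclusion

For smooth time-invariant algorithms satisfying Assumption 1, the bandwidth of [1] and its freedom from tuning cannot both be kept when the tracking order is raised. Order $k$ costs exactly $kn$ shared numbers per agent for coordinate-free algorithms. Without that symmetry, on graphs with a bridge, the largest message still needs $kn-O(k^2\log n)$. In the coordinate-free case, knowing one global constant lowers the cost to $\lceil k/2\rceil n$, and knowing both lowers it to $n$.

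For algorithms that are not coordinate-free, three questions remain open. These are whether the logarithmic term can be removed, what each agent must share on graphs without a bridge, and whether odd orders cost less than $\lceil k/2\rceil n$ when one constant is known.
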